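# NONPARAMETRIC REGRESSION FROM THE CONCOMITANTS OF MANY SAMPLES: SHORTEST AND ADAPTIVE CONFIDENCE BANDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In each of $N$ independent bivariate samples of size $k$, only the concomitants of the order statistics are recorded. The samples share the joint law of the response and the quantile level of the covariate. The regression function has $r\ge2$ bounded derivatives and the errors are sub-Gaussian. On an interior interval we find the order of the shortest confidence band for every $N$ and $k$. Using ranks loses nothing in rate exactly when $N=O(k^{r-1/2}\log k)$. We obtain the exact asymptotic constant when $N$ exceeds this bound by a power of $k$ and $\log N=o(k)$. We also show that, unlike in ordinary regression, a band can be valid over a whole smoothness class and have the optimal order of width on a smoother class. We find the critical power of $k$ that $N$ must exceed for this to be possible.

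**Key Words and Phrases:** Concomitants, nonparametric regression, minimax bounds, adaptive confidence bands, Bernstein polynomials, Favard constants.

## 1. Introduction.

S. S. Yang (1981) estimated a regression function from a sample of size $k$ by

$$M_k(x)=(k\varepsilon)^{-1}\sum_{i=1}^k K\Big(\frac{i/k-\hat F(x)}{\varepsilon}\Big)Y_{[i:k]} .$$

Here $\hat F$ is the empirical distribution function of the $X$'s, and the *concomitant* $Y_{[i:k]}$ is the response paired with the $i$-th smallest $X$. Johnston (1979) sought a confidence band by comparing $M_k$ with the kernel estimate that uses the true quantile levels $U_i=F(X_i)$. His smoothness condition was placed on

$$g(u)=E[Y\mid U=u].$$

The two estimates are not equivalent in the strong sense stated there, as the case $Y\equiv1$ shows; see Stute (1984) for the asymptotic variance of $M_k$. They do have the same rate. In this sense, in one sample, ranks are as good as quantile levels.

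We ask how far this remains true when the data come from many samples, each ranked separately. Examples are pupils ranked within classes, firms within periods, and specimens within batches. There are $N$ independent samples, each of $k$ i.i.d. pairs $(X,Y)$. In the $\nu$-th sample $X$ has a continuous distribution function $F_\nu$, and the law of $(U,Y)=(F_\nu(X),Y)$ does not depend on $\nu$. We observe

$$(1.1)\qquad (Y_{\nu[1:k]},\dots,Y_{\nu[k:k]}),\qquad \nu=1,\dots,N .$$

Put $n=Nk$, and let $g$ have $r\ge 2$ bounded derivatives. If the $U$'s were known, the best uniform accuracy would be of order $J_0^{-r}$, where $J_0=(n/\log n)^{1/(2r+1)}$ (Stone (1982)). We show that, on an interior interval and with sub-Gaussian errors, the shortest band based on (1.1) has width of order $J^{-r}$, where

$$(1.2)\qquad J=\min\Big\{k,\ \big[k\log(1+J_0^2/k)\big]^{1/2}\Big\}.$$

When $k\to\infty$, $N\ge k^{r-1/2+\eta}$ for some $\eta>0$, and $\log N=o(k)$, the least half-width at $u$ is asymptotic to

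$$(1.3)\qquad \Delta(u)=K_rL\left[\frac{u(1-u)}{k\log (N/k^{r-1/2})}\right]^{r/2}.$$

Here $L$ bounds $|g^{(r)}|$, and $K_r=\frac4\pi\sum_{j\ge0}(-1)^{j(r+1)}(2j+1)^{-r-1}$ is Favard's constant.

The difficulty is the dependence among concomitants. A rank locates its quantile level only to within about $k^{-1/2}$, but neighboring levels are known to be about $1/k$ apart. The joint law therefore contains fine information that the $k$ means do not. Our lower bounds show that this information does not shorten the minimax band, not even in the constant (1.3).

It does, however, reveal the size of the bias. In ordinary regression, a band valid for all functions with $s$ bounded derivatives cannot be of smaller order at smoother functions (Low (1997), Genovese and Wasserman (2008)). The usual remedies impose a shape restriction (Dümbgen (2003)) or remove functions from the class (Giné and Nickl (2010), Hoffmann and Nickl (2011)). For the data (1.1) neither is needed, provided $N$ exceeds a certain power of $k$. We determine that power.

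For plug-in regression on estimated covariates, see Mammen, Rothe and Schienle (2012). The rates closest in form to ours are those of Tian, Kong and Valiant (2017) and Vinayak et al. (2019), who found the scales $1/k$ and $(k\log N)^{-1/2}$ in estimating a binomial mixing distribution. In their problem the law of an observation is linear in the unknown. In ours, even for binary responses, it has $2^k$ cells and is of degree $k$ in $g$.

The upper bounds in (1.2) and (1.3) come from inverting the Bernstein–Durrmeyer operator and from optimal recovery (cf. Donoho (1994)). The lower bounds beyond the classical range rest on the fact that the phase of a fast oscillation cannot be read from concomitants. A related phenomenon was used for trace reconstruction by Rivkin, Valiant and Valiant (2025). For very large $N$ we adapt an identity from quantum control, due to Uhrig (2007) and W. Yang and Liu (2008). The adaptive band estimates the local power spectrum of the error of a pilot estimate. Estimating a quadratic loss is familiar from confidence balls (Robins and van der Vaart (2006)), and the use of shift-invariant moments from multireference alignment (Perry et al. (2019)).

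## 2. Shortest Bands and Adaptive Bands.

Fix $0<a<b<1$, $L>0$ and $0<\alpha<1/2$. For an integer $r\ge2$, let $\mathcal G_r$ consist of the functions on $[0,1]$ with $|g|\le1$ whose $(r-1)$-th derivative is Lipschitz with constant $L$. Let $\mathcal W_r$ consist of the laws of $(U,Y)$ with $U$ uniform, $g\in\mathcal G_r$, and

$$E\big[\exp\{t(Y-g(U))\}\mid U\big]\le \exp(t^2/2)\quad\text{for all } t.$$

This covers standard normal errors and responses in $[-1,1]$.

A band *has level $1-\alpha$* over a class if, under each law in the class, it contains the graph of $g$ over $[a,b]$ with probability at least $1-\alpha$. Let $\Delta_r(N,k)$ be the infimum of the numbers $\Delta$ for which some band $\hat g\pm\Delta$ based on (1.1) has level $1-\alpha$ over $\mathcal W_r$. The following theorems are proved in the Appendix.

**Theorem 2.1** There are positive constants $c,C$, depending only on $r,L,a,b,\alpha$, such that for all $N\ge1$ and $k\ge2$,

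$$cJ^{-r}\le\Delta_r(N,k)\le CJ^{-r}.$$

**Theorem 2.2** Put $\ell=\log(N/k^{r-1/2})$. Suppose that $k\to\infty$, $\ell/\log\log k\to\infty$ and $\ell/k\to0$.

(i) There is a band of level $1-\alpha$ over $\mathcal W_r$ with half-width $(1+o(1))\Delta(u)$, uniformly on $[a,b]$.

(ii) Let $u\in[a,b]$ and $\epsilon>0$. There is a sequence of laws in $\mathcal W_r$ under which every interval for $g(u)$ of level $1-\alpha$ over $\mathcal W_r$ has half-length at least $(1-\epsilon)\Delta(u)$, with probability at least $1-2\alpha-o(1)$.

Now let $2\le s<r$ be integers. For real $q\in(s,r]$ define

$$(2.1)\qquad \gamma(q)=\max\Big\{\frac{(4s+3)q}{2s}-\frac52,\ \ \frac{(4s+6)q}{2s}-\frac{11}2\Big\},$$

and put $\bar J=\min\{k,(k\log N)^{1/2}\}$.

**Theorem 2.3** Fix $q\in(s,r]$ and $\eta>0$, and let $k\to\infty$.

(i) If $N\ge k^{\gamma(q)+\eta}$, there is a band whose coverage probability tends to one uniformly over $\mathcal W_s\cup\dots\cup\mathcal W_r$. Its width never exceeds $C\bar J^{-s}$, and is at most $C\bar J^{-q}$ with probability tending to one uniformly over $\mathcal W_r$.

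(ii) If $N\le k^{\gamma(q)-\eta}$, there is an $\eta'>0$ with the following property. When $Y$ is a fair random sign independent of $U$, every band of level $1-\alpha$ over $\mathcal W_s$ has maximal width at least

$$\max\big\{k^{-q/2+\eta'},\ c(n\log n)^{-s/(2s+1)}\big\}$$

with probability at least $1-2\alpha-o(1)$.

We do not obtain the exact constant outside the range of Theorem 2.2, and Theorem 2.3 leaves open the boundary case $N=k^{\gamma(q)+o(1)}$.

## 3. Applications.

*The cost of ranking.* By (1.2), $J\asymp J_0$ if and only if $J_0^2=O(k)$. Thus ranks attain the rate for known quantile levels if and only if $N=O(k^{r-1/2}\log k)$. More fully,

$$\Delta_r(N,k)\asymp\begin{cases}(\log n/n)^{r/(2r+1)}, & N\le k^{r-1/2}\log k,\\ (k\log N)^{-r/2}, & k^{r-1/2+\eta}\le N\le e^k,\\ k^{-r}, & N\ge e^k.\end{cases}$$

With two derivatives, as in Johnston (1979), (1.3) becomes

$$\Delta(u)=\frac{\pi^2L}{8}\,\frac{u(1-u)}{k\log(N/k^{3/2})}.$$

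*Full adaptation.* Take $q=r$ in Theorem 2.3. If $N\ge k^{\gamma(r)+\eta}$, then $\Delta_j\asymp\bar J^{-j}$ for $s\le j\le r$. Construct the band of part (i) for each $j=s+1,\dots,r$ and report the narrowest. The result is valid over all of $\mathcal W_s$ and has the optimal order of width on every $\mathcal W_j$.

If $N\le k^{\gamma(r)-\eta}$, no such band exists. Indeed $\Delta_r\le C\max\{J_0^{-r},k^{-r/2}\}$, which is of smaller order than the bound in (ii). For $s=2$ and $r=3$ the critical exponent is $23/4$.

The dependence within samples is essential here. In ranked set sampling (Stokes (1977)), one concomitant of prescribed rank is measured in each sample. The bound (A7) below then shows that, for any $N$ polynomial in $k$, conclusion (ii) holds for every $q>s$.

*Recording the covariate.* Each of our lower bounds concerns which of finitely many functions a band covers. The next result therefore extends them, for suitable $F_\nu$, to bands that use the $X$-values and are valid for all continuous $F_\nu$. The device is that of Moran, Snir and Manber (1985).

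**Proposition 3.1** Fix $N$, $k$, $\epsilon>0$, and finitely many continuous regression functions, with responses $\pm1$. Consider any rule with finitely many actions based on all the pairs $(X,Y)$. There are continuous $F_1,\dots,F_N$ and a randomized rule based on (1.1) whose action probabilities are within $\epsilon$ of those of the given rule, under each of the functions.

*Proof.* Write $mU=I+V$ with $I$ an integer and $0\le V<1$. In sample $\nu$ put $X=z_{\nu,I}+V$, where $z_{\nu,0}<\dots<z_{\nu,m-1}$ are integers. For large $m$, up to an error $\epsilon/2$ in total variation, the $I$'s are distinct and the $V$'s are independent of the $I$'s and $Y$'s.

Average the rule over the $V$'s and over the labelling within samples. Each $N$-tuple of $k$-sets of integers then defines a randomized rule based on (1.1), that is, a point of a fixed finite-dimensional cube. Partition the cube into cells of side $\epsilon/2$. Color each $n$-set of positive integers by the cell obtained on cutting it into $N$ consecutive $k$-sets. Ramsey's theorem gives an infinite set all of whose $n$-subsets have one color. Take the $z_{\nu,\cdot}$ from successive stretches of this set. □

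*Identification.* The floor $k^{-r}$ comes from distinct laws with identical concomitant distributions. This cannot happen under a completeness condition, which holds, for example, for the bivariate normal with nonzero correlation. The argument is a sum-of-squares one, of the kind used for limits of words by Hàn, Kiwi and Pavez-Signé (2021).

**Proposition 3.2** Suppose that $E[H(U)\mid Y]=0$, with $H$ bounded, implies $H=0$ a.e. Then the joint law of $(Y_{[1:5]},\dots,Y_{[5:5]})$ determines the law of $(U,Y)$ among all laws with $U$ uniform.

*Proof.* For bounded $\phi$ put $G_\phi(t)=E[\phi(Y);U\le t]$. If $h\in L^2[0,1]$ is orthogonal to every $G_\phi$, the hypothesis applied to $H(u)=\int_u^1h$ gives $h=0$. So the $G_\phi$ are dense. For $l=0,1,2$, the law of five concomitants determines

$$\int_0^1 t^lG_\phi G_\psi\,dt=E\big[\phi(Y_1)\psi(Y_2);\ U_3=\max(U_1,\dots,U_{3+l})\big].$$

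Let $\tilde G_\phi$ come from a second law with the same concomitant distribution. Then $G_\phi\mapsto\tilde G_\phi$ extends to an isometry $W$ of $L^2$ into itself that preserves these three bilinear forms. Expanding the square gives $\|tWG-W(tG)\|_2^2=0$ for every $G$. Taking $\phi=1$ gives $Wt=t$. Hence $Wt^j=t^j$ for all $j\ge1$, and $W$ is the identity. □

## APPENDIX

The letters $c,C$ denote positive constants that do not depend on $N$, $k$ or the underlying law. We write $\|\cdot\|$ for the supremum norm, and $\phi_j$ for the orthonormal Legendre polynomials on $[0,1]$, so that $\|\phi_j\|=(2j+1)^{1/2}$. We use the interpolation inequality on $[0,1]$,

$$(A1)\qquad \|f^{(l)}\|\le C\big(D^l\|f\|+D^{l-j}\|f^{(j)}\|\big),\qquad 0\le l\le j,\quad D\ge1 .$$

In particular, all derivatives up to order $r$ are uniformly bounded on $\mathcal G_r$. We often substitute $u=(1-\cos\theta)/2$, for which

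$$du/d\theta=\tfrac12\sin\theta=\sigma(u),\qquad \sigma(u)=[u(1-u)]^{1/2}.$$

Four lemmas precede the proofs of the theorems.

Let $d\in\{1,2\}$. For $S\subset\{1,\dots,m\}$ with $|S|=d$, let $f_S$ be the joint density of the order statistics $(U_{(i)})_{i\in S}$ of a uniform sample of size $m$. With $(m)_d=m!/(m-d)!$, the functions $f_S/(m)_d$ form the Bernstein basis of degree $m-d$ on the simplex $0<u_1<\dots<u_d<1$. The Bernstein–Durrmeyer operator is

$$\mathcal Dh=(m)_d^{-1}\sum_S\langle h,f_S\rangle f_S .$$

By Derriennic (1981, 1985), it multiplies each polynomial of degree $j$ that is orthogonal to all polynomials of lower degree by

$$\lambda_j=\prod_{l=1}^j\frac{m-d+1-l}{m+l}.$$

The inequalities $(1-x)/(1+x)\le e^{-2x}$ and $\log(1+x)\le x$ give

$$(A2)\qquad \lambda_j\le \exp(-j^2/m),\qquad \lambda_{D-1}^{-1}\le\Lambda_m(D):=\exp\{D^2/(m-D)\}\quad(D<m).$$

**A1. Lemma** Every polynomial $p$ of degree less than $D<m$ on the simplex can be written as $p=\sum c_Sf_S$ with

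$$\sum c_S^2\le\Lambda_m(D)\|p\|_2^2/(m)_d.$$

For $d=1$ and $m=k$, the statistic $T(p)=N^{-1}\sum_\nu\sum_ic_iY_{\nu[i:k]}$ has mean $\int pg$, and over $\mathcal W_r$

$$\Pr\Big\{\Big|T(p)-\int pg\Big|>x\|p\|_2\,(\Lambda_k(D)/n)^{1/2}\Big\}\le2\exp(-cx^2).$$

*Proof.* Let $h$ be the polynomial of degree less than $D$ with $\mathcal Dh=p$, and put $c_S=\langle h,f_S\rangle/(m)_d$. Then $(m)_d\sum c_S^2=\langle h,p\rangle\le\|p\|_2^2/\lambda_{D-1}$.

The mean of $T(p)$ is $\sum c_i\int gf_i=\int pg$. Given the order statistics, the errors $Y_{[i:k]}-g(U_{(i)})$ are independent and sub-Gaussian. Also

$$\Big|\sum_i c_i\{g(U_{(i)})-g(i/k)\}\Big|\le\Big(\sum c_i^2\Big)^{1/2}\|g'\|\;k^{1/2}\max_i|U_{(i)}-i/k| ,$$

and $k^{1/2}\max_i|U_{(i)}-i/k|$ is sub-Gaussian by the Dvoretzky–Kiefer–Wolfowitz inequality. So the centered contribution of one sample is sub-Gaussian with variance factor $C\sum c_i^2$. Average over the $N$ samples. □

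**A2. Lemma** Fix $\epsilon>0$. Suppose the integers $D<k$ tend to infinity and $\xi=(\Lambda_k(D)\log D/n)^{1/2}\to0$. Then there is a band of level $1-\alpha$ over $\mathcal W_r$ with nonrandom half-width

$$(1+\epsilon+o(1))K_rL\,\sigma(u)^rD^{-r}+CD^{1/2}\xi .$$

*Proof.* Let $w_u(v)=(\sigma(v)/\sigma(u))^{2r}(1-(v-u)^2)^M$. Fix $M$ so large that $\|w_u\sigma^r\|\le(1+\epsilon)\sigma(u)^r$ for all $u\in[a,b]$. For $e\in\mathcal G_r$, regard $w_ue$ as a function of $\theta\in[0,\pi]$ and let $H$ be its odd $2\pi$-periodic extension. Since $w_u$ vanishes to order $2r$ in $\theta$ at $0$ and $\pi$, the function $H^{(r-1)}$ is Lipschitz, and

$$\|H^{(r)}\|\le(1+\epsilon)L\sigma(u)^r+C\max_{l<r}\|e^{(l)}\|.$$

Put $D'=D-2r-2M$. The Favard–Akhiezer–Krein theorem (DeVore and Lorentz (1993), Ch. 7) provides numbers $\tau_j$, depending only on $r$ and $D'$, such that for every such $H=\sum H_j\sin j\theta$,

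$$\Big\|H-\sum_{j<D'}\tau_jH_j\sin j\theta\Big\|\le K_rD'^{-r}\|H^{(r)}\|.$$

The inequality holds for all odd periodic $H$ with $H^{(r-1)}$ Lipschitz, and $H=\sin j\theta$ shows that $|\tau_j|\le1+K_r$. At the point $\theta_u$ corresponding to $u$ we have $H(\theta_u)=e(u)$, and the approximating sum equals $\int p_ue$, where

$$p_u(v)=\frac4\pi\, w_u(v)\sum_{j<D'}\tau_j\sin(j\theta_u)\frac{\sin j\theta_v}{\sin\theta_v}.$$

This is a polynomial of degree less than $D$, and $\|p_u\|_2^2\le CD$ by Parseval's identity. Thus

$$(A3)\qquad |e(u)|\le\Big|\int p_ue\Big|+K_rD'^{-r}\Big\{(1+\epsilon)L\sigma(u)^r+C\max_{l<r}\|e^{(l)}\|\Big\}.$$

Let $\mathcal F$ consist of the $\phi_j$ with $j<D$, and the $p_u$ with $u$ in a grid of mesh $D^{-r-1}$ in $[a,b]$. Let $\mathcal C$ be the set of $g_1\in\mathcal G_r$ such that $|T(p)-\int pg_1|\le C_0\xi\|p\|_2$ for all $p\in\mathcal F$. By Lemma A1, if $C_0$ is large then $g\in\mathcal C$ with probability at least $1-\alpha$. Center the band at the midrange of $\{g_1(u):g_1\in\mathcal C\}$, or at zero if $\mathcal C$ is empty.

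If $g_1,g_2\in\mathcal C$, then $e=(g_1-g_2)/2$ lies in $\mathcal G_r$ and satisfies $|\int pe|\le C_0\xi\|p\|_2$ for $p\in\mathcal F$. The set $\mathcal G_r$ is compact in $C^{r-1}$, and any limit of such functions $e$ is orthogonal to every $\phi_j$. Hence $\max_{l<r}\|e^{(l)}\|\to0$ uniformly. Now (A3) gives the asserted half-width on the grid. Between grid points it changes by $O(D^{-r-1})$. □

For the lower bounds take $Y=\pm1$ with conditional mean $g(U)$, and let $\mathbb P_g$ be the law of the concomitants of one sample. Its density with respect to the uniform law $\mathbb P_0$ is

$$E\prod_i\{1+y_ig(U_{(i)})\}=\sum_{S}A_S\prod_{i\in S}y_i,\qquad A_S=E\prod_{i\in S}g(U_{(i)}).$$

Hence $\chi^2(\mathbb P_g,\mathbb P_0)=\sum_{S\ne\emptyset}A_S^2$. From (A2) and Jensen's inequality,

$$(A4)\qquad \sum_{|S|=1}A_S^2\le k\sum_j e^{-j^2/k}\langle g,\phi_j\rangle^2,\qquad \sum_{|S|=p}A_S^2\le\frac{(k\|g\|_2^2)^p}{p!}.$$

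If $N\chi^2(\mathbb P_{g_1},\mathbb P_{g_2})\to0$, the two laws of (1.1) merge in total variation. A band of level $1-\alpha$ under both then covers both functions with probability at least $1-2\alpha-o(1)$. We call this the *two-point argument*.

**A3. Lemma** Fix $u_0\in(0,1)$ and $\epsilon>0$. There are $c_0,C>0$ such that, whenever $k^{1/2}/c_0\le D\le c_0k$, some $g\in\mathcal G_r$ satisfies

$$g(u_0)\ge(1-\epsilon)K_rL\,\sigma(u_0)^rD^{-r},\qquad \chi^2(\mathbb P_g,\mathbb P_{-g})\le Ck^{1/2-r}\exp(-D^2/k).$$

*Proof.* Concomitants do not depend on the scale of $X$, so we may choose its density. Take

$$\rho(x)\propto e^{\beta(1-u_0)x}(1+e^x)^{-\beta},\qquad 0<\beta<1,$$

with distribution function $F$, and put $x_0=F^{-1}(u_0)$. The variable $e^X/(1+e^X)$ has a beta distribution, from which the Fisher information for location is $I=\beta^2\sigma(u_0)^2/(1+\beta)$.

As $\beta\to0$, the density of $\beta X$ converges uniformly to a two-sided exponential density with mass $u_0$ on the negative axis and value $\sigma(u_0)^2$ at zero. Given a small $\epsilon_1>0$, we may therefore fix $\beta$ so that $\rho(x_0)I^{-1/2}\ge(1-\epsilon_1)\sigma(u_0)$.

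The function $\log\rho$ is analytic, with bounded derivatives, in the strip $|\mathrm{Im}\,x|\le1$. Expanding it gives

$$A(t):=\int|\rho(x+it)|^2\rho(x)^{-1}dx=1+It^2+O(t^3).$$

Let $\psi$ be the Euler spline, that is, the $r$-th periodic integral with mean zero of $\operatorname{sign}\sin\tau$, translated to have its maximum at zero. Then $\psi(\tau+\pi)=-\psi(\tau)$, $\|\psi^{(r)}\|=1$ and $\psi(0)=\|\psi\|=K_r$. Put

$$\omega=(1+\epsilon_1)I^{1/2}D,\qquad t=\frac{\omega}{kI},\qquad\delta=(1-\epsilon_1)L\Big(\frac{\rho(x_0)}{\omega}\Big)^r,$$

$$m(x,\tau)=\delta\exp\{-(x-x_0)^2/t^2\}\psi(\tau),\qquad g(F(x))=m(x,\omega(x-x_0)).$$

When $c_0$ is small, $t$ is small and $\omega t=(1+\epsilon_1)^2D^2/k$ is large. With $z=(x-x_0)/t$ we have $\rho(x_0)/\rho(x)\le e^{t|z|}$. Since $d/du=\rho^{-1}d/dx$,

$$|g^{(r)}|\le(1-\epsilon_1)L\,\{1+C/(\omega t)\}\exp(rt|z|-z^2/2)\le L$$

for small $c_0$. Also $k\|g\|\le CkD^{-2}\le1/2$. So $g\in\mathcal G_r$, and $g(u_0)=\delta K_r$ satisfies the stated bound if $\epsilon_1$ is small.

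For real $\vartheta$ define

$$Z_\vartheta(y)=k!\int_{x_1<\dots<x_k}\prod_j\rho(x_j)\Big[\prod_j\big\{1+y_j\,m(x_j,\omega(x_j-x_0)+\vartheta)\big\}-1\Big]dx .$$

This has period $2\pi$ in $\vartheta$. The densities of $\mathbb P_g$ and $\mathbb P_{-g}$ are $1+Z_0$ and $1+Z_\pi$. The region of integration is invariant under a common translation of the $x_j$, so

$$Z_\vartheta(y)=k!\int_{x_1<\dots<x_k}\prod_j\rho\Big(x_j-\frac\vartheta\omega\Big)\Big[\prod_j\Big\{1+y_j\,m\Big(x_j-\frac\vartheta\omega,\ \omega(x_j-x_0)\Big)\Big\}-1\Big]dx .$$

Here $\vartheta$ no longer enters $\psi$. Hence $Z_\vartheta$ extends to a periodic analytic function on $|\mathrm{Im}\,\vartheta|<\omega$.

Let $|\mathrm{Im}\,\vartheta|=\omega t$. Apply the Cauchy–Schwarz inequality with respect to the probability density $k!\prod\rho(x_j-\mathrm{Re}\,\vartheta/\omega)$. For complex $m_j$, the $\mathbb P_0$-mean of $|\prod(1+y_jm_j)-1|^2$ is $\prod(1+|m_j|^2)-1$. We obtain

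$$\|Z_\vartheta\|_{L^2(\mathbb P_0)}^2\le(A(t)+B)^k-A(t)^k,$$

where

$$B=\int\frac{|\rho(x+it)|^2}{\rho(x)}\sup_\tau|m(x+it,\tau)|^2dx\le C\delta^2t .$$

Now $kB\le CD^{1-2r}\le Ck^{1/2-r}$ and $kIt^2=\omega t$. Hence

$$\|Z_\vartheta\|_{L^2(\mathbb P_0)}^2\le Ck^{1/2-r}\exp\{\omega t(1+Ct)\}.$$

Shifting the contour to these two lines gains a factor $\exp(-|j|\omega t)$ in the norm of the $j$-th Fourier coefficient of $Z_\vartheta$. The constant term cancels in $Z_0-Z_\pi$. Therefore, for small $c_0$,

$$\|Z_0-Z_\pi\|^2_{L^2(\mathbb P_0)}\le Ck^{1/2-r}\exp\{-\omega t(1-Ct)\}\le Ck^{1/2-r}\exp(-D^2/k).$$

Finally $1+Z_\pi\ge(1-\|g\|)^k\ge1/2$, which gives the bound on $\chi^2$. □

The next lemma uses the frequency argument of W. Yang and Liu (2008). The factor $\sin^{2r}\theta$ supplies smoothness at the endpoints.

**A4. Lemma** Let $g=\delta\sin^{2r}\theta\,\sin D\theta$, where $|\delta|\le1$ and $D>(2r+1)k$ is an integer. Then $\mathbb P_g=\mathbb P_{-g}$.

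*Proof.* We must show that $A_S=0$ when $|S|$ is odd. We have $A_S=k!\,I_k(\pi)$, where $I_0=1$ and

$$I_j(\theta)=\tfrac12\int_0^\theta I_{j-1}(\tau)\,g_j(\tau)\sin\tau\,d\tau ,$$

with $g_j=g$ for $j\in S$ and $g_j=1$ otherwise. We claim the following.

- If $|S\cap\{1,\dots,j\}|$ is even, $I_j$ is a cosine polynomial whose frequencies lie within $(2r+1)j$ of even multiples of $D$.
- If it is odd, $I_j$ is a sine polynomial whose frequencies lie within $(2r+1)j$ of odd multiples of $D$.

Assume this for $j-1$. In the even case the integrand is a sine polynomial with the stated frequencies, and the constant of integration has the permitted frequency zero. In the odd case the integrand is a cosine polynomial with the stated frequencies. None of these is zero, because $(2r+1)j<D$, so its integral is a sine polynomial. This proves the claim, and a sine polynomial vanishes at $\pi$. □

Each application of $d/du=(2/\sin\theta)\,d/d\theta$ lowers a power of $\sin\theta$ by at most two. By Bernstein's inequality, for a trigonometric polynomial $R$ of degree at most $3D$,

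$$(A5)\qquad \big\|(d/du)^r\{\sin^{2r}\theta\,R(\theta)\}\big\|\le CD^r\|R\|.$$

### Proof of Theorem 2.1.

In Lemma A4 take $\delta=cD^{-r}$, with $D$ a sufficiently large fixed multiple of $k$. Then $\pm g\in\mathcal G_r$ by (A5), and $\sup_{[a,b]}|g|\ge ck^{-r}$. Since $\alpha<1/2$,

$$(A6)\qquad \Delta_r(N,k)\ge ck^{-r}\quad\text{for all }N,k.$$

Also $\Delta_r\le1$ and $c\le J\le k$, which settles the case of bounded $k$. Let $k$ be large. Then $J$ is large, uniformly in $N$. Put $x=J^2/k$.

*Upper bound.* We have $J_0^2/k\ge e^x-1\ge xe^{x/2}$, so $n/\log n\ge J^{2r+1}e^{x}$. Take $D=\lfloor J/2\rfloor$ in Lemma A2. Then $\Lambda_k(D)\le e^{x/2}$, and so $D\xi^2\le J^{-2r}$.

*Lower bound.* If $J\ge c_1k$, with $c_1$ a small constant, use (A6). Otherwise $J_0^2=k(e^x-1)$, and there are two cases.

Suppose first that $x>\frac14\log k$. Then $J_0^2\le e^{5x}$, so $N\le J_0^{4r+2}\le e^{(10r+5)x}$. If $c_1$ is small, Lemma A3 applies with $u_0=a$ and $D=(10r+6)^{1/2}J$. It gives $N\chi^2\le Ce^{-x}\to0$, and the two-point argument yields $\Delta_r\ge cJ^{-r}$.

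Suppose next that $x\le\frac14\log k$, and put $D=\lceil rJ\rceil$. Since $J_0^2\le J^2e^x$, and $e^x\le\max(e,J^{1/2})$,

$$n\le J^{2r+1}e^{(r+1/2)x}\log n,\qquad\log n\le C\log D.$$

Choose $M\asymp D^{1/2}$ points $\theta_l$, spaced $D^{-1/2}$ apart, in the interval corresponding to $[a,b]$. Set

$$g_l=\kappa D^{-r-1}\sin^{2r}\theta\sum_{j=2D+1}^{3D}\sin j\theta_l\,\sin j\theta .$$

For a small constant $\kappa$, these lie in $\mathcal G_r$ by (A5). The sum is $D/2+O(1)$ at $\theta_l$ and $O(D^{1/2})$ at the other chosen points. Hence the $g_l$ are at mutual distance at least $c\kappa D^{-r}$ on $[a,b]$.

Each $g_l$ is a sine polynomial with frequencies above $D$. It is therefore orthogonal, with respect to $du$, to all polynomials of degree less than $D$. Moreover $z:=k\|g_l\|_2^2\le C\kappa^2kD^{-2r-1}$, so

$$Nz\le C\kappa^2e^{(r+1/2)x}\log D.$$

Write $\chi^2=\chi^2(\mathbb P_{g_l},\mathbb P_0)$. If $x\le1$, use the bound $1+\chi^2\le e^z$ from (A4). If $x>1$, then $z\le Ck^{1/2-r}\le e^{-(r+1/2)x}$, and (A4) gives

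$$\chi^2\le ze^{-D^2/k}+z^2\le2ze^{-(r+1/2)x}.$$

In both cases $(1+\chi^2)^N\le D^{1/4}$ for small $\kappa$. For any disjoint events $E_l$, the Cauchy–Schwarz inequality now gives

$$M^{-1}\sum_l\mathbb P_{g_l}^N(E_l)\le(D^{1/4}/M)^{1/2}\to0.$$

No estimate can therefore be within a third of the mutual distance of each $g_l$ with probability $1-\alpha$. Hence $\Delta_r\ge cJ^{-r}$. □

### Proof of Theorem 2.2.

For (i), take $D=\lfloor(1-\epsilon)(k\ell)^{1/2}\rfloor$ in Lemma A2. Since $D=o(k)$, eventually $\Lambda_k(D)\le e^{(1-\epsilon)\ell}$. As $n=k^{r+1/2}e^\ell$,

$$D^{2r+1}\xi^2\le\ell^{r+1/2}e^{-\epsilon\ell}\log k\to0 .$$

The second term of the half-width is thus negligible. Let $\epsilon$ tend to zero sufficiently slowly.

For (ii), take $D=(1+\epsilon)(k\ell)^{1/2}$ in Lemma A3. Then $N\chi^2\le C\exp\{\ell-(1+\epsilon)^2\ell\}\to0$. Apply the two-point argument to $\pm g$, and note that $\epsilon$ is arbitrary. □

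### Proof of Theorem 2.3 (ii).

Choose $q'\in(s,q)$ with $\gamma(q')>\gamma(q)-\eta$, and put $h=k^{-q'/(2s)}$. Let $\psi$ be smooth and supported in $(-1,1)$, with $\psi(0)>0$ and $\|\psi^{(s)}\|\le L$. Require also that $\psi$ be orthogonal to polynomials of degree less than a fixed large $M$. Put

$$g(u)=h^s\psi((u-a)/h).$$

For large $k$ this lies in $\mathcal G_s$. We bound $\sum A_S^2$ according to the size of $S$.

Bernstein's inequality gives $|\phi_j^{(M)}|\le Cj^{M+1/2}$ near $a$. By Taylor's theorem, $|\langle g,\phi_j\rangle|\le Ch^Mj^{M+1/2}$. Hence, by (A4),

$$(A7)\qquad\sum_{|S|=1}A_S^2\le Ck^2(hk^{1/2})^{2M}.$$

Since $q'>s$, this is below any prescribed power of $1/k$ when $M$ is large.

For $|S|=2$ we give two bounds. The density of each $U_{(i)}$ is at most $Ck^{1/2}$ near $a$. By the Cauchy–Schwarz inequality, $A_{\{i,j\}}^2\le Chk^{1/2}E[g(U_{(i)})^2g(U_{(j)})^2]$. Summing,

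$$(A8)\qquad\sum_{|S|=2}A_S^2\le Chk^{5/2}\|g\|_2^4\le Ck^{5/2}h^{4s+3}.$$

Next, $\iint_{u<v}g(u)g(v)=\frac12(\int g)^2=0$, so

$$A_S=\iint_{u<v}g(u)g(v)\{f_S(u,v)-f_S(a,a)\}\,du\,dv .$$

A partial derivative of $f_S$ is $k(k-1)(k-2)$ times a difference of two trinomial probabilities, with $k-3$ trials and cell probabilities $(u,v-u,1-v)$. Near $(a,a)$ these probabilities are at most $Ck^{-1/2}$, and they sum to one. Thus $\sum_S|\nabla f_S|^2\le Ck^{11/2}$ there. Minkowski's inequality gives

$$(A9)\qquad\sum_{|S|=2}A_S^2\le Ck^{11/2}h^2\|g\|_1^4\le Ck^{11/2}h^{4s+6}.$$

By (A4), the sets with $|S|\ge3$ contribute at most $Ck^3h^{6s+3}$. Since $s\ge2$ and $h\le k^{-1/2}$, this is of smaller order than both (A8) and (A9).

Altogether $\chi^2(\mathbb P_g,\mathbb P_0)\le Ck^{-\gamma(q')}=o(1/N)$. The two-point argument gives width at least $g(a)=\psi(0)k^{-q'/2}$.

We may instead take $h=(n\log n)^{-1/(2s+1)}$. Then (A4) gives $(1+\chi^2)^N\le\exp(n\|g\|_2^2)\to1$, and the same argument applies. Using the larger of the two values of $h$ proves (ii). □

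### Proof of Theorem 2.3 (i).

Write $\mathcal W=\mathcal W_s\cup\dots\cup\mathcal W_r$. On this class $\|g^{(s)}\|\le C$. Put $\gamma=\gamma(q)$, and note that $\gamma>2q-1>q+\frac12$.

Let $D=\lfloor\epsilon\bar J\rfloor$, where $\epsilon>0$ is a small constant. In exponents, $O(\epsilon)$ will have a constant depending only on $r$. Lemma A1 will be used with degrees below $7D$ and sample sizes at least $k/4$. For small $\epsilon$ and large $k$, all the resulting factors $\Lambda_m(\cdot)$ are at most $N^\epsilon$, and

$$k^{1/2}\le D\le k^{1/2}N^\epsilon,\qquad D\le k\le N .$$

Fix a smooth even function $\chi$ with values in $[0,1]$, equal to one on $[-\frac12,\frac12]$ and supported in $(-1,1)$.

*Step 1. A pilot polynomial.* The $(C,2)$ means of Legendre series are positive operators of norm one on $C[0,1]$ (Fejér (1909)). Three summations by parts show that the operators

$$Vg=\sum_j\chi(j/D)\langle g,\phi_j\rangle\phi_j$$

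are uniformly bounded. They reproduce polynomials of degree at most $D/2$. By Jackson's theorem, $\|Vg-g\|$ is at most $CD^{-s}$ on $\mathcal W$ and at most $CD^{-r}$ on $\mathcal W_r$.

From half of the samples compute $\tilde g=\sum\chi(j/D)T(\phi_j)\phi_j$. By Lemma A1,

$$E\|\tilde g-Vg\|\le CD^{3/2}(N^\epsilon/n)^{1/2}=o(D^{-q}),$$

because $\gamma>q+\frac12$ and $\epsilon$ is small. We condition on this half of the data, and work on the event $\|\tilde g-Vg\|\le D^{-q}$.

Choose, if possible, a polynomial $P$ of degree less than $D$ with

$$\max_{l\le r}\|P^{(l)}\|\le C_1,\qquad\|P-\tilde g\|\le C_1D^{-q}.$$

Every $g\in\mathcal G_r$ admits a polynomial of degree less than $D$ with $\|(g-P)^{(l)}\|\le CD^{l-r}$ for $0\le l\le r$ (DeVore and Lorentz (1993), Ch. 8). So for large $C_1$ the choice is possible on $\mathcal W_r$. Whenever it is possible, (A1) shows that $e=g-P$ satisfies

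$$\|e^{(l)}\|\le CD^{l-s}\ \ (l\le s)\ \text{ on }\mathcal W,\qquad \|e^{(l)}\|\le CD^{l-q}\ \ (l\le r)\ \text{ on }\mathcal W_r .$$

*Step 2. Bounding the error by quadratic forms.* For $u\in[a,b]$ put

$$w(v)=\Big(\frac{\sigma(v)}{\sigma(u)}\Big)^{2r}\frac1D\sum_{j=0}^{D-1}\cos\Big(2j\arcsin\frac{v-u}2\Big).$$

This is a polynomial of degree less than $3D$, with $w(u)=1$ and zeros of order at least $r$ at $0$ and $1$. For $l\le r$ we have $\|w^{(l)}\|\le CD^l$ and, by Parseval's identity, $\|w^{(l)}\|_2\le CD^{l-1/2}$.

Let $f=we$ on $[0,1]$ and $f=0$ elsewhere. By Leibniz's rule, $\|f^{(s)}\|\le C$ on $\mathcal W$, while on $\mathcal W_r$

$$(A10)\qquad\|f\|_2^2\le CD^{-2q-1},\qquad\|f^{(r)}\|_2^2\le CD^{2r-2q-1}.$$

Put $\Omega=D^{q/s}$ and $\mu_j=2^jD$ for $0\le j\le j_1$, where $j_1$ is the last index with $\mu_j\le\min(\Omega,D^{2-\epsilon})$. Define

$$\Psi_0(x)=\frac1{1+x^2},\qquad\Psi_j(x)=\frac{x^{2r}}{\prod_{l=1}^{r+1}(l^2+x^2)}\quad(j\ge1),$$

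$$Q_j(u)=\frac1{2\pi}\int|\hat f(\omega)|^2\,\Psi_j(\omega/\mu_j)\,d\omega ,$$

where $\hat f$ is the Fourier transform. Put $v_j=\mu_j$ for $j<j_1$, and $v_{j_1}=\Omega^3/\mu_{j_1}^2$.

The inverse Fourier transform of $\chi$ decreases rapidly, has integral one, and has vanishing higher moments. By Taylor's theorem, multiplying $\hat f$ by $\chi(\omega/\Omega)$ changes $f(u)=e(u)$ by at most $C\Omega^{-s}=CD^{-q}$.

Divide $|\omega|\le\Omega$ at the points $\mu_1,\dots,\mu_{j_1}$. On the $j$-th piece, counting from zero, the integral of $1/\Psi_j(\omega/\mu_j)$ is at most $Cv_j$. Fourier inversion and the Cauchy–Schwarz inequality give, on $\mathcal W$,

$$(A11)\qquad|e(u)|\le CD^{-q}+C\sum_{j\le j_1}\{v_jQ_j(u)\}^{1/2}.$$

On $\mathcal W_r$, (A10) gives $Q_j\le CD^{-2q-1}(D/\mu_j)^{2r}$. Thus $v_jQ_j\le CD^{-2q}2^{-j(2r-1)}$ for $j<j_1$, and also for $j=j_1$ if $\Omega\le D^{2-\epsilon}$. Otherwise $\mu_{j_1}\asymp D^{2-\epsilon}$, and

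$$v_{j_1}Q_{j_1}\le CD^{-2q}D^{3q/s-2r(1-\epsilon)}\le CD^{-2q},$$

since $3q/s\le3r/2$ and we may take $\epsilon\le1/4$. Hence

$$(A12)\qquad\sum_{j\le j_1}\{v_jQ_j(u)\}^{1/2}\le CD^{-q}\quad\text{on }\mathcal W_r .$$

*Step 3. Polynomial kernels.* By partial fractions, $\Psi_j(\omega/\mu_j)$ is the Fourier transform of

$$\kappa(t)=\mu_j\sum_{l=1}^{r+1}d_l\exp(-l\mu_j|t|),$$

with bounded coefficients $d_l$. Therefore $Q_j=2\iint_{x<y}f(x)f(y)\kappa(y-x)\,dx\,dy$.

Let $Z$ be the difference of two independent Poisson variables with mean $\lambda/4$. For $t=(1-\cos\theta)/2$ we have $\exp(-\lambda t)=E\cos Z\theta$. Restricting the expectation to $|Z|<D$ gives a polynomial in $t$ of degree less than $D$. For $\lambda\ge D$, its error on $[0,1]$ is at most

$$\Pr\{|Z|\ge D\}\le2\exp(-cD^2/\lambda).$$

With $\lambda=l\mu_j$ this is at most $2\exp(-cD^\epsilon)$. Let $\tilde\kappa$ be the resulting approximation to $\kappa$. Up to an error smaller than every power of $1/D$,

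$$Q_j=\iint_{x<y}e(x)e(y)p(x,y)\,dx\,dy,\qquad p(x,y)=2w(x)w(y)\tilde\kappa(y-x).$$

The polynomial $p$ has degree less than $7D$, and

$$\|p\|_2^2\le4\|w\|^2\|w\|_2^2\|\tilde\kappa\|_2^2\le C\mu_j/D .$$

*Step 4. Estimating the quadratic forms.* From each remaining sample draw at random three disjoint subsamples of size $m=\lfloor k/3\rfloor$. These are independent i.i.d. samples, and their joint ordering is observed.

Let $x_1<\dots<x_m$ be the unobserved $U$-values of the first subsample, and $Y_1,\dots,Y_m$ their concomitants. Let $R_i$ and $R_i'$ count the members of the second and third subsamples that lie below $x_i$. Given the $x$'s, each of these counts is binomial $(m,x_i)$.

Let $\beta_0,\dots,\beta_m$ be the coefficients of $P$ in the Bernstein basis of degree $m$, so that $E[\beta_{R_i}\mid x]=P(x_i)$. The numbers $\beta_l-P(l/m)$ are the coefficients of the difference between $P$ and its $m$-th Bernstein polynomial. This difference has degree less than $D$ and supremum at most $\|P''\|/(8m)$. Lemma A1, with sample size $m+1$, gives

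$$\sum_l\{\beta_l-P(l/m)\}^2\le CN^\epsilon/m .$$

Since also $\|P'\|\le C$ and $\|e\|\le CD^{-s}\le C/k$, we get

$$(A13)\qquad E\Big[\sum_i\{g(x_i)-\beta_{R_i}\}^2\,\Big|\,x\Big]\le CN^\epsilon .$$

Write $p=\sum_{i<l}c_{il}f_{\{i,l\}}$ as in Lemma A1, and form the observable statistic

$$\Theta=\sum_{i<l}c_{il}(Y_i-\beta_{R_i})(Y_l-\beta_{R'_l}).$$

Given the $x$'s, the two factors in each term are independent, with means $e(x_i)$ and $e(x_l)$. So $E\Theta=\iint_{x<y}e(x)e(y)p(x,y)\,dx\,dy$.

To bound the variance, split each factor into the error $Y_i-g(x_i)$ and a remainder of the form appearing in (A13). Given the $x$'s, the error vector and the two remainder vectors are independent. The errors are themselves independent and centered, with variance at most one. Each of the four resulting bilinear forms therefore has second moment at most $CN^{2\epsilon}\sum c_{il}^2$. Hence

$$E\Theta^2\le CN^{3\epsilon}\mu_j/(Dk^2).$$

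Let $u$ range over a grid of mesh $D^{-r}$ in $[a,b]$. Divide the remaining samples into $\lceil C_2\log k\rceil$ blocks of equal size, and let $\hat Q_j(u)$ be the median of the block averages of $\Theta$. The number of pairs $(j,u)$ is polynomial in $k$. For large $C_2$, the inequalities of Chebyshev and Hoeffding show that, with probability tending to one,

$$|\hat Q_j(u)-E\Theta|^2\le N^{4\epsilon-1}\mu_j/(Dk^2)\quad\text{for all }(j,u).$$

Now $v_j^2\mu_j\le C\max(\Omega^3,\Omega^6D^{-6+3\epsilon})$. Substitute $\Omega=D^{q/s}$ and $D=k^{1/2}N^{O(\epsilon)}$. The two terms of this maximum produce the two terms of (2.1), and

$$\big(D^{2q}v_j|\hat Q_j(u)-E\Theta|\big)^2\le Ck^{\gamma}N^{-1+O(\epsilon)}\le CN^{-\eta/(\gamma+\eta)+O(\epsilon)} .$$

Fix $\epsilon$ so small that the last exponent is negative. Since $j_1\le C\log k$, and the error in Step 3 is negligible,

$$(A14)\qquad\max_u\sum_{j\le j_1}\{v_j|\hat Q_j(u)-Q_j(u)|\}^{1/2}\le D^{-q}$$

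with probability tending to one, uniformly over $\mathcal W$.

*Step 5. The band.* For a large constant $C_3$, put

$$\hat\Delta=C_3\Big[D^{-q}+\max_u\sum_{j\le j_1}\{v_j|\hat Q_j(u)|\}^{1/2}\Big],$$

the maximum being over the grid. Report the narrower of $P\pm\hat\Delta$ and $\tilde g\pm C_3D^{-s}$. If no $P$ was found, report the latter.

The second band covers $g$ on the event of Step 1. The first covers $g$ when (A14) also holds, by (A11) and the bound $\|e'\|\le C$. So the coverage probability tends to one uniformly over $\mathcal W$. On $\mathcal W_r$, with probability tending to one, $P$ exists and (A12) and (A14) give $\hat\Delta\le CD^{-q}$. Since $D\asymp\bar J$, the proof is complete. □

## REFERENCES

Derriennic, M. M. (1981), "Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés", J. Approx. Theory, 31, pp. 325-343.

Derriennic, M. M. (1985), "On multivariate approximation by Bernstein-type polynomials", J. Approx. Theory, 45, pp. 155-166.

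DeVore, R. A. and Lorentz, G. G. (1993), "Constructive approximation", Springer.

Donoho, D. L. (1994), "Statistical estimation and optimal recovery", Ann. Statist., 22, pp. 238-270.

Dümbgen, L. (2003), "Optimal confidence bands for shape-restricted curves", Bernoulli, 9, pp. 423-449.

Fejér, L. (1909), "Über die Laplacesche Reihe", Math. Ann., 67, pp. 76-109.

Genovese, C. and Wasserman, L. (2008), "Adaptive confidence bands", Ann. Statist., 36, pp. 875-905.

Giné, E. and Nickl, R. (2010), "Confidence bands in density estimation", Ann. Statist., 38, pp. 1122-1170.

Hàn, H., Kiwi, M. and Pavez-Signé, M. (2021), "Quasi-random words and limits of word sequences", European J. Combin., 98, 103403.

Hoffmann, M. and Nickl, R. (2011), "On adaptive inference and confidence bands", Ann. Statist., 39, pp. 2383-2409.

Johnston, G. (1979), "Nonparametric regression based on the concomitants of order statistics", Institute of Statistics Mimeo Series No. 1249, UNC at Chapel Hill.

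Low, M. G. (1997), "On nonparametric confidence intervals", Ann. Statist., 25, pp. 2547-2554.

Mammen, E., Rothe, C. and Schienle, M. (2012), "Nonparametric regression with nonparametrically generated covariates", Ann. Statist., 40, pp. 1132-1170.

Moran, S., Snir, M. and Manber, U. (1985), "Applications of Ramsey's theorem to decision tree complexity", J. ACM, 32, pp. 938-949.

Perry, A., Weed, J., Bandeira, A. S., Rigollet, P. and Singer, A. (2019), "The sample complexity of multireference alignment", SIAM J. Math. Data Sci., 1, pp. 497-517.

Rivkin, J., Valiant, G. and Valiant, P. (2025), "A generalized trace reconstruction problem: recovering a string of probabilities", Proc. 57th ACM Symposium on Theory of Computing.

Robins, J. and van der Vaart, A. (2006), "Adaptive nonparametric confidence sets", Ann. Statist., 34, pp. 229-253.

Stokes, S. L. (1977), "Ranked set sampling with concomitant variables", Comm. Statist. Theory Methods, 6, pp. 1207-1211.

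Stone, C. J. (1982), "Optimal global rates of convergence for nonparametric regression", Ann. Statist., 10, pp. 1040-1053.

Stute, W. (1984), "Asymptotic normality of nearest neighbor regression function estimates", Ann. Statist., 12, pp. 917-926.

Tian, K., Kong, W. and Valiant, G. (2017), "Learning populations of parameters", Advances in Neural Information Processing Systems, 30.

Uhrig, G. S. (2007), "Keeping a quantum bit alive by optimized π-pulse sequences", Phys. Rev. Lett., 98, 100504.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019), "Maximum likelihood estimation for learning populations of parameters", Proc. 36th International Conference on Machine Learning.

Yang, S. S. (1981), "Linear functions of concomitants of order statistics with application to nonparametric estimation of a regression function", J. Amer. Statist. Assoc., 76, pp. 658-662.

Yang, W. and Liu, R.-B. (2008), "Universality of Uhrig dynamical decoupling for suppressing qubit pure dephasing and relaxation", Phys. Rev. Lett., 101, 180403.
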